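\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\im}{im}

\title{A direct proof of a differential passivity like property\\ for a class of nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kosaraju, Chinde, Pasumarthy, Kelkar and Singh showed that a dynamic feedback makes $\dot x=f(x)+g(x)u$ passive with a Krasovskii storage function, provided that $f$ is contracting in a constant metric and that $g$ has full column rank and a left annihilator which also annihilates its Jacobian. We prove this theorem in three sentences, without the matrix lemma on which the original proof rests. The derivative of $g(x)u$ has the form $g(x)\eta$, the plant is passive with input $\eta$, and the feedback is unit negative feedback at that port. The two-zone building model serves as an illustration.
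\end{abstract}

\section{Introduction}
Krasovskii's method \cite{kras,khalil} studies stability through a quadratic form in the velocity of a system. Such a form decreases when the vector field is contracting in the corresponding metric \cite{lohmiller}. For systems with inputs, the same computation leads to passivity with differentiated port variables, as was found for population games in \cite{fox} and for RLC circuits in \cite{icc}. Its counterpart for the variational system is differential passivity \cite{forni,schaft}.

A state dependent input matrix $g$ adds the term $\dot g u$ to the acceleration, and this term has no sign. In \cite{source}, the authors remove it by dynamic feedback; the result also appears in \cite{thesis}. Their proof of the main theorem \cite[Theorem 2.9]{source} has two stages. First, a lemma establishes the matrix identity $\dot g+g\alpha=0$ for the feedback gain $\alpha$, by stacking $g^\perp$ and $g^\top$ into an invertible matrix and computing block by block. Second, the feedback is substituted into the derivative of the storage function, and the terms are regrouped until the lemma applies. We know of no other proof. The later theory of Krasovskii passivity \cite{kks,kawano,bm} takes $\dot u$ itself as the input. Its sufficient condition \cite[Proposition 1]{kks} asks that the metric times the Jacobian of each column of $g$ be skew-symmetric, which the assumptions of \cite{source} do not imply.

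\medskip\noindent{\em Contribution:}
We replace both stages by one observation about the vector $\frac{d}{dt}(gu)$: it lies in the range of $g$, and the feedback law states what its coordinates are. No matrix identity is needed and no terms have to be cancelled. The argument even applies to systems for which the lemma of \cite{source} is false (Remark~\ref{rem:weak}). The original proof is not long, and the simplification is elementary. The theorem, the feedback and the storage function are those of \cite{source}. Testing a vector with $g^\perp$ and then recovering its coordinates with a left inverse of $g$ is familiar from the matching equations of passivity based control \cite{ida}.

Section~\ref{sec:main} gives the proof and its consequence for control. Section~\ref{sec:example} treats the building model, Section~\ref{sec:diff} discusses differential and incremental passivity, and Section~\ref{sec:end} concludes. The proof of the main theorem uses nothing outside Section~\ref{sec:general}.

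\medskip\noindent{\em Notation:}
$f_x$ is the Jacobian of $f$, and $|\cdot|$ is the Euclidean norm. For an $n\times m$ matrix $g$ of rank $m<n$, we write $g^+=(g^\top g)^{-1}g^\top$, so that $g^+g=I$. The symbol $g^\perp$ denotes an $(n-m)\times n$ matrix of full rank with $g^\perp g=0$.

\section{Krasovskii formulation}\label{sec:main}
\subsection{Motivation}
Suppose that $\dot x=f(x)+Bu$ with $B$ constant, as for the circuits in \cite{icc}, and that $M=M^\top>0$ satisfies $Mf_x+f_x^\top M\le0$. Then
\[
\frac{d}{dt}\,\frac12\dot x^\top M\dot x=\dot x^\top M(f_x\dot x+B\dot u)\le(B^\top M\dot x)^\top\dot u .
\]
The inequality uses only one property of the input term: its derivative is the input matrix times some vector. That vector need not be $\dot u$.

\subsection{A general nonlinear system}\label{sec:general}
Let $f$ and $g$ be smooth on an open set $X\subseteq\mathbb R^n$, and consider
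\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m,\quad m<n .
\end{equation}
The matrix $g(x)$ has rank $m$ on $X$. This is implicit in \cite{source}, where the feedback contains $(g^\top g)^{-1}$. The kernel of $g^\perp$ contains $\im g$ and both have dimension $m$, so $\ker g^\perp=\im g$.

\medskip\noindent{\em Assumptions:}
\begin{itemize}
\item[A1)] A constant matrix $M=M^\top>0$ satisfies $Mf_x+f_x^\top M\le0$ on $X$. Equivalently, $z^\top Mf_xz\le0$ for all $z\in\mathbb R^n$.
\item[A2)] $g^\perp\,\partial g/\partial x_k=0$ on $X$ for $k=1,\dots,n$.
\end{itemize}
In \cite{source}, the matrix inequality in A1 is strict. The output and the dynamic feedback are
\begin{equation}\label{fb}
y=g^\top M\dot x,\qquad \dot u=\alpha u+\beta+\dot v,\qquad \alpha=-g^+\dot g,\qquad\beta=-y,
\end{equation}
where $\dot g=\sum_k(\partial g/\partial x_k)\dot x_k$. Since $\dot x$ is given by \eqref{sys}, this is a system with state $(x,u)$ and input $\dot v$. It is \emph{passive} if some nonnegative function $V(x,u)$ satisfies $\dot V\le y^\top\dot v$ along all solutions. For an input that is only locally integrable, derivatives are understood almost everywhere.

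\begin{theorem}[{\cite[Theorem 2.9]{source}}]\label{thm}
Under A1 and A2, the system \eqref{sys}, \eqref{fb} is passive with input $\dot v$, output $y$ and storage function $V=\frac12\dot x^\top M\dot x$. In fact, $\dot V\le y^\top\dot v-|y|^2$.
\end{theorem}

\begin{proof}
By A2, $g^\perp$ annihilates $\frac{d}{dt}(gu)=\dot gu+g\dot u$, so this vector equals $g\eta$ for some $\eta\in\mathbb R^m$. Multiplying by $g^+$ gives $\eta=\dot u-\alpha u$, which is $\dot v-y$ by \eqref{fb}. Hence, by A1,
\begin{equation}\label{Vdot}
\dot V=\dot x^\top M(f_x\dot x+g\eta)\le y^\top\eta=y^\top\dot v-|y|^2 .\qedhere
\end{equation}
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] The inequality $\dot V\le y^\top\eta$ holds for every absolutely continuous $u$, with or without feedback. Thus the plant is already passive from $\eta=g^+\frac{d}{dt}(gu)$ to $y$, and \eqref{fb} is the unit negative feedback $\eta=\dot v-y$.
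\item[(ii)] A state dependent metric, as in \cite[Remark 2.6]{source}, adds $\frac12\dot x^\top\dot M\dot x$ to $\dot V$. The proof is otherwise unchanged if $Mf_x+f_x^\top M+\dot M\le0$ along the solutions of \eqref{sys}, \eqref{fb}.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:weak}
The proof uses A2 only through the vector condition
\begin{equation}\label{weak}
g^\perp\dot g\,u=0\quad\text{for all }(x,u),
\end{equation}
so Theorem~\ref{thm} holds with \eqref{weak} in place of A2. The part of \eqref{weak} that is quadratic in $u$ is geodesic invariance of $\im g$ for the Euclidean connection \cite{lewis}. Condition \eqref{weak} does not imply the matrix identity used in \cite{source}. To see this, add damping to Brockett's integrator \cite{brockett}:
\[
f=\begin{bmatrix}0\\0\\-x_3\end{bmatrix},\qquad
g=\begin{bmatrix}1&0\\0&1\\-x_2&x_1\end{bmatrix},\qquad
\dot g=\begin{bmatrix}0&0\\0&0\\-u_2&u_1\end{bmatrix}.
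\]
Here A1 holds, non-strictly, with $M=I$. Also $\dot gu=0$, so the proof applies. However, the first two rows of $\dot g+g\alpha=0$ force $\alpha=0$, and the third then forces $u=0$. For $u\ne0$, no matrix $\alpha$ satisfies that identity.
\end{remark}

\subsection{Control}
Let $f(x^*)+g(x^*)u^*=0$. The controller of \cite{source} needs one more assumption.
\begin{itemize}
\item[A3)] There is a map $\Gamma:X\to\mathbb R^m$ with $\Gamma_x=g^\top M$.
\end{itemize}
Put $e=\Gamma(x)-\Gamma(x^*)$, so that $\dot e=y$. For scalars $k_1,k_i>0$ and $k_d\ge0$, that controller and its storage function are
\begin{equation}\label{ctrl}
k_1\dot v=\dot{\bar v}-k_dy-k_ie,\qquad V_d=k_1V+\tfrac12k_i|e|^2 .
\end{equation}
In \cite[Proposition 2.13]{source}, asymptotic stability is stated under a detectability hypothesis. Locally, the strict form of A1 makes that hypothesis unnecessary.

\begin{proposition}\label{prop:ctrl}
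Under A1--A3, the system \eqref{sys}, \eqref{fb}, \eqref{ctrl} is passive with input $\dot{\bar v}$ and output $y$. If $\dot{\bar v}=0$ and $Mf_x+f_x^\top M<0$ at $x^*$, then $(x^*,u^*)$ is a locally asymptotically stable equilibrium.
\end{proposition}

\begin{proof}
The equalities in \eqref{Vdot}, together with $\dot e=y$, give
\[
\dot V_d=k_1\dot x^\top Mf_x\dot x-(k_1+k_d)|y|^2+y^\top\dot{\bar v}\le y^\top\dot{\bar v}.
\]
Now let $\dot{\bar v}=0$. At $(x^*,u^*)$ the quantities $\dot x$, $\dot g$, $y$ and $e$ vanish, so $\dot u=0$ and the point is an equilibrium.

The function $V_d$ is a positive definite quadratic form in $\Phi(x,u)=(f+gu,\,e)$. Let $(\delta x,\delta u)$ lie in the kernel of the derivative of $\Phi$ at $(x^*,u^*)$. By A2, the corresponding variation of $gu$ equals $g\zeta$ for some $\zeta$. Thus $f_x\delta x+g\zeta=0$ and $g^\top M\delta x=0$, which give $\delta x^\top Mf_x\delta x=0$. Hence $\delta x=0$, then $g\,\delta u=0$, and so $\delta u=0$. By the inverse function theorem, $(x^*,u^*)$ is an isolated zero of $\Phi$. Therefore $V_d$ is a local Lyapunov function.

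The inequality in A1 is strict near $x^*$, so a nearby solution with $\dot V_d\equiv0$ has $\dot x\equiv0$. Then $y=0$ and $g\eta=\ddot x=0$, whence $\dot v=\eta+y=0$. Now \eqref{ctrl} gives $e=0$, so $\Phi=0$ and the solution is the equilibrium. LaSalle's invariance principle \cite{khalil} finishes the proof.
\end{proof}

\section{Illustrative example: Two building thermal zones}\label{sec:example}
The model in \cite[Section 3]{source} has zone temperatures $T_1,T_2$, wall temperatures $T_3,T_4$ and mass flow rates $u_1,u_2$:
\begin{align*}
C_1\dot T_1&=\frac{T_3-T_1}{R_{13}}+\frac{T_\infty-T_1}{R_{10}}+c_p(T_s-T_1)u_1,\\
C_2\dot T_2&=\frac{T_4-T_2}{R_{24}}+\frac{T_\infty-T_2}{R_{10}}+c_p(T_s-T_2)u_2,\\
C_3\dot T_3&=\frac{T_1-T_3}{R_{13}}+\frac{T_4-T_3}{R_{34}},\qquad
C_4\dot T_4=\frac{T_2-T_4}{R_{24}}+\frac{T_3-T_4}{R_{34}}.
\end{align*}
The capacitances, the resistances and $c_p$ are positive constants, and the ambient and supply temperatures $T_\infty,T_s$ are constant. The input matrix has rank two on $X=\{T_1\ne T_s,\ T_2\ne T_s\}$. With $M=\operatorname{diag}(C_1,\dots,C_4)$,
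\[
z^\top Mf_xz=-\frac{(z_1-z_3)^2}{R_{13}}-\frac{(z_2-z_4)^2}{R_{24}}-\frac{(z_3-z_4)^2}{R_{34}}-\frac{z_1^2+z_2^2}{R_{10}},
\]
so A1 holds strictly. The last two rows of $g$ vanish identically, which gives A2. The maps $\Gamma_j=-\frac12c_p(T_s-T_j)^2$, $j=1,2$, give A3.

In the form $\frac{d}{dt}(gu)=g(\dot v-y)$, the feedback reads
\[
\frac{d}{dt}\bigl[(T_s-T_j)u_j\bigr]=(T_s-T_j)(\dot v_j-y_j),\qquad y_j=c_p(T_s-T_j)\dot T_j .
\]
It therefore prescribes the rate of change of the heat flow supplied to each zone. Theorem~\ref{thm} gives passivity along solutions in $X$. By Proposition~\ref{prop:ctrl}, the controller \eqref{ctrl} locally stabilizes every operating point with $T^*\in X$.

\section{Relations to differential and incremental passivity}\label{sec:diff}
Write $\delta g=\sum_k(\partial g/\partial x_k)\delta x_k$. In \cite[Section 4]{source}, system \eqref{sys} is prolonged by
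\begin{equation}\label{var}
\begin{gathered}
\dot{\delta x}=f_x\delta x+\delta g\,u+g\,\delta u,\qquad \delta y=g^\top M\delta x,\\
\delta u=-g^+\delta g\,u-\delta y+\delta v .
\end{gathered}
\end{equation}
The proof of Theorem~\ref{thm} carries over with $\delta$ in place of $d/dt$.

\begin{proposition}[{\cite[Proposition 4.1]{source}}]
Under A1 and A2, the system \eqref{sys}, \eqref{var} is passive with input $\delta v$ and output $\delta y$.
\end{proposition}

\begin{proof}
By A2, $\delta g\,u+g\,\delta u=g\zeta$ for some $\zeta$. Multiplying by $g^+$ gives $\zeta=\delta v-\delta y$. Hence, by A1,
\[
\frac{d}{dt}\,\frac12\delta x^\top M\delta x=\delta x^\top M(f_x\delta x+g\zeta)\le\delta y^\top\delta v-|\delta y|^2 .\qedhere
\]
\end{proof}

\begin{remark}
If $X$ is connected, A2 forces $\im g$ to be constant. Indeed, let $P=gg^+$ and let a prime denote $\partial/\partial x_k$. Differentiating $Pg=g$ gives $P'g=(I-P)g'=0$. Thus $P'P=0$, and $PP'=0$ by symmetry, so $P'=(P^2)'=0$.

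Consequently $g=BH(x)$ with $B$ constant and $H$ invertible. With $w=Hu$, the plant becomes $\dot x=f(x)+Bw$, and $\dot w=H\eta$. If $X$ is convex, integrating A1 along a segment shows that any two solutions satisfy
\[
\frac{d}{dt}\,\frac12(x-\tilde x)^\top M(x-\tilde x)\le(x-\tilde x)^\top MB(w-\tilde w).
\]
This is the incremental passivity of \cite{pavlov}, with input $w$ and output $B^\top Mx$.
\end{remark}

\section{Conclusion}\label{sec:end}
Under A1 and A2, the passivity theorem of \cite{source} follows from writing $\frac{d}{dt}(gu)=g\eta$ and recognizing the feedback as $\eta=\dot v-y$. What remains is the computation already known for a constant input matrix. The same step proves the variational form of the theorem, and it shows that in Theorem~\ref{thm} assumption A2 can be weakened to \eqref{weak}.

\end{document}
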